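# Integration of Arbitrary Summary Information from Many External Studies for Semiparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary information from external studies can sharpen the analysis of an internal study. The standard efficiency theory for this problem concerns a fixed number of large external studies whose reports are asymptotically normal. In this work, the number of studies may grow as fast as the internal sample size $n$, and a study may report any known function of its data. We derive the semiparametric efficiency bound and attain it with a noniterative update that reruns the external analyses on subsamples of the internal data. For arbitrary reports, the update requires study sizes of order $o(\epsilon_n^{-2})$, where $\epsilon_n$ is a Hellinger rate of estimation in the internal model. This restriction is sharp. In a model with an $s$-smooth nuisance density in $d$ dimensions, the bound is attainable for every reporting rule if and only if the study size is $o(n^{2s/(2s+d)})$. Asymptotically linear reports can be included at larger sizes, with no condition on their bias. Regression models and the proportional hazards model are treated as special cases.

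## 1. Introduction

Investigators who hold individual-level data from one study can often obtain summaries of many related studies. These studies may be small individually and substantial in total. Their reports may be regression coefficients, but they may also be medians, rounded tables, survival curves or the outcomes of significance tests.

Qin (2000) and Chatterjee et al. (2016) treated external summaries as exact constraints, and Gao and Chan (2023) gave a noniterative version for semiparametric models. Zhang et al. (2020) accounted for sampling error in the summaries. Zang, Chan and Gao (2023) combined these developments. Their Theorem 1 locates a maximizer of a joint empirical likelihood within $n^{-1/3}$ of the truth, and they accompany it with a normal limit, a one-step update and an optimal weight matrix. Hu et al. (2022) proved a convolution theorem and constructed an efficient estimator for general functionals. More recently, Huang, Qin and Huang (2026) developed a noniterative method under dataset shift, and Wang and Lin (2026) used shrinkage to guard against heterogeneity.

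The efficiency results of Zang et al. and Hu et al. concern a fixed number of external studies, each of size proportional to $n$ and each reporting an asymptotically normal vector. With many small studies, the corresponding updates can be inconsistent, and their variance formula can lie on either side of the true bound (Section 3.1). Accumulation of bias is also familiar in distributed estimation, where the reports are smooth estimators (Zhang, Duchi and Wainwright, 2013; Gu and Chen, 2022; Tepavčević et al., 2026). For general reports, the closest work is that of Bickel and Ritov (1993) and van der Vaart (1994) on combining direct and indirect observations. In our terms, they treat a nonparametric model and external studies of size one.

In this study, we allow arbitrary reports from a growing number of studies, of bounded or growing size, in a general semiparametric model. Theorem 1 gives the limit distribution of a noniterative update, and Theorem 2 shows that the update is efficient. Theorem 3 shows that our restriction on study size cannot be weakened, whatever estimator is used. The fixed-study update is recovered as a special case. For the additional studies, we require that they sample the internal population and that their methods of analysis be known.

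The construction draws on calibration (Chen and Chen, 2000), subsampling (Politis and Romano, 1994) and indirect inference (Gouriéroux et al., 1993). The likelihood expansion is of the kind studied by Le Cam and Yang (1988). Ritov and Bickel (1990) showed that information bounds can be unattainable, and we follow their idea of placing a prior on perturbations at many scales.

Section 2 presents the method and the theorems. Section 3 works through examples, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Methods

### 2.1 Model and Data

Let $X_1,\dots,X_n$ be i.i.d. with law $P\in\mathcal P$ and density $p$ with respect to a $\sigma$-finite measure $\mu$ that dominates $\mathcal P$. All sample spaces are standard Borel. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, $L_2^0(P)$ for its mean-zero subspace, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

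We assume that the scores of Hellinger differentiable paths through $P$ form a linear space. Its closure is the tangent space $\mathcal T$, and $\Pi$ is the orthogonal projection onto $\mathcal T$. The parameter $\theta_0=\theta(P)$ is pathwise differentiable with efficient influence function $\phi\in\mathcal T$. An initial estimator satisfies
$$\sqrt n(\tilde\theta-\theta_0)=\mathbb G_n\phi+o_P(1).$$
We take $\theta$ to be scalar. A vector is updated one coordinate at a time, and the expansions below then hold jointly.

External study $m=1,\dots,M$ observes $N_m$ i.i.d. subjects from $P$ and reports only
$$T_m=t_m(X_{m1},\dots,X_{mN_m},\omega_m).$$
Here $t_m$ is a known measurable map, called the *protocol*, and $\omega_m$ is an independent uniform variable that allows randomized protocols. All studies are independent. The quantities $M$, $N_m$ and $t_m$ may depend on $n$.

For $h\in L_2^0(P)$, and for a square-integrable function $F$ of the data of study $m$, define the adjoint operators
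$$S_mh=\sum_{j=1}^{N_m}h(X_{mj}),\qquad (S_m^*F)(x)=\sum_{j=1}^{N_m}\{E(F\mid X_{mj}=x)-EF\}.$$

We divide the studies into two sets, either of which may be empty. Reports in the set $\mathcal A$ are arbitrary. Reports in the set $\mathcal L$ are approximately linear in the following sense.

**Assumption 1.** For $m\in\mathcal L$, the report $T_m$ is a vector, $N_m\le n/2$, and
$$\max_{m\in\mathcal L}N_m\operatorname{tr}\operatorname{Var}(T_m-N_m^{-1}S_m\psi_m)\to0.$$
The functions $\psi_m$ belong to a fixed finite set, and have mean zero and nonsingular covariance matrices $\Sigma_m$.

Nothing is assumed about $ET_m$. Define
$$D_mh=\begin{cases}E(S_mh\mid T_m),&m\in\mathcal A,\\ \langle h,\psi_m\rangle^\top\Sigma_m^{-1}S_m\psi_m,&m\in\mathcal L,\end{cases}\qquad J_n=\frac1n\sum_{m=1}^MS_m^*D_m .$$
In both cases $D_mh$ is an orthogonal projection of $S_mh$. Thus $J_n$ is self-adjoint and
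$$\langle h,J_nh\rangle=\frac1n\sum_mE(D_mh)^2\le \frac Nn\|h\|^2,\qquad N=\sum_mN_m .$$

**Assumption 2.** $N=O(n)$, and $J_nh$ converges in $L_2(P)$ to a limit $Jh$ for every $h\in\mathcal T$.

This replaces the usual assumption that $N/n$ converges. If the studies in $\mathcal A$ use finitely many fixed protocols, it holds whenever the total size of each type of study, divided by $n$, converges.

We also allow a fixed number of large studies of the kind considered by Zang et al. (2023), possibly from other populations. We stack them into a single *study 0*. It enters through a discrepancy statistic $G_n$, computed from its report and the internal data, such that
$$\sqrt nG_n=W_n-\mathbb G_n\chi+o_P(1),\qquad W_n\xrightarrow{d}N(0,V).\tag{1}$$
Here $W_n$ depends only on the report, $V$ is nonsingular, and the components of $\chi$ lie in $\mathcal T$. Put $J_0h=\chi^\top V^{-1}\langle\chi,h\rangle$. Terms involving study 0 are omitted when it is absent.

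**Remark 1.** Suppose that study 0 has size about $\rho n$ and reports an estimate $\tilde\beta$ of $\beta(P)$ with asymptotic covariance $\Sigma_0$. Then $G_n$ is $\tilde\beta$ minus an efficient internal estimate, $\chi$ is the efficient influence function of $\beta$, and $V=\Sigma_0/\rho$. If $\beta$ also depends smoothly on a finite-dimensional heterogeneity parameter, one keeps the linear combinations of this difference that are insensitive to that parameter.

The information operator on $\mathcal T$ is $\mathcal I=I+J_0+\Pi J$. It is bounded and self-adjoint, and $\mathcal I\ge I$. Set
$$a=\mathcal I^{-1}\phi,\qquad B=\langle\phi,a\rangle,$$
$$\Psi_n(h)=\mathbb G_nh+\langle\chi,h\rangle^\top V^{-1}W_n+n^{-1/2}\sum_{m=1}^MD_mh .$$

### 2.2 Incorporating Many External Studies

Set aside $n_0=o(n)$ internal observations. Let $\mathbb P_n'$ be the empirical measure of the other $n'=n-n_0$. From the observations set aside, obtain a pilot law $\hat P$ with density $\hat p$ such that
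$$H=\|\sqrt{\hat p}-\sqrt p\|_\mu=O_P(\epsilon_n),$$
where $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm and $\epsilon_n\ge n^{-1/2}$ is a known sequence. Let $\hat\phi,\hat\Pi,\hat\psi_m,\hat\chi,\hat V$ be pilot estimates, for which no rate is needed. Define $\hat\Sigma_m$, $\hat J_0$ and $\hat J_n$ by substituting these estimates and taking expectations under $\hat P$.

Let $K$ be the largest study size in $\mathcal A$, with $K=1$ if $\mathcal A$ is empty. Put $c_n=(K\epsilon_n^2)^{-1/4}$, and write $[x]_c$ for $x$ clipped to $[-c,c]$. Solve one linear equation to obtain
$$\hat a=\{I+\hat\Pi(\hat J_0+\hat J_n)\hat\Pi\}^{-1}\hat\phi .$$
Then set $\hat\gamma=\hat V^{-1}\hat P(\hat\chi\hat a)$, $\hat b=[\hat J_n\hat a]_{c_n}$, and
$$\hat g_m(t)=\begin{cases}\big[E_{\hat P}(S_m\hat a\mid T_m=t)\big]_{c_n\sqrt{N_m}},&m\in\mathcal A,\\ N_m\hat P(\hat a\hat\psi_m)^\top\hat\Sigma_m^{-1}t,&m\in\mathcal L.\end{cases}$$
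Any jointly measurable versions of the conditional expectations may be used.

The variables $\hat g_m(T_m)$ must be centered more accurately than the pilot permits. We therefore rerun protocol $t_m$ on $R$ independently selected subsamples of the $n'$ remaining observations. Each subsample consists of $N_m$ observations drawn in random order without replacement, and each run uses a fresh $\omega$. Call the results $T^*_{m1},\dots,T^*_{mR}$. Each has exactly the law of $T_m$.

The reruns make no use of the restrictions in $\mathcal P$. To recover that information, we use a residual statistic $\Gamma_n(b)$ from the internal fit that approximates $\mathbb P_n(b-\Pi b)$. It is zero in a nonparametric model. In the proportional hazards model it is a partial likelihood score for an added covariate (Appendix B). The updated estimator is
$$\hat\theta=\tilde\theta+\hat\gamma^\top G_n+\frac1n\sum_{m=1}^M\Big\{\hat g_m(T_m)-\frac1R\sum_{r=1}^R\hat g_m(T^*_{mr})\Big\}+\Gamma_n(\hat b).\tag{2}$$

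**Theorem 1.** *Suppose that Assumptions 1–2 and Conditions 1–2 of Appendix A.1 hold, that $R\to\infty$, and that*
$$K\epsilon_n^2\to0.\tag{3}$$
*Then, whatever the number of studies and the protocols in $\mathcal A$,*
$$\sqrt n(\hat\theta-\theta_0)=\Psi_n(a)+o_P(1)\xrightarrow{d}N(0,B),$$
*and $\hat P(\hat\phi\hat a)\to B$ in probability. Moreover, $B\le\|\phi\|^2$, with strict inequality unless $\langle\phi,(J_0+J)\phi\rangle=0$.*

**Remark 2.** If $M=0$, then (2) is $\tilde\theta+\hat\gamma^\top G_n$, and
$$B=\|\phi\|^2-\langle\chi,\phi\rangle^\top(V+P\chi\chi^\top)^{-1}\langle\chi,\phi\rangle .$$
This is the fixed-study bound of Hu et al. (2022). Any consistent estimate of $(V+P\chi\chi^\top)^{-1}\langle\chi,\phi\rangle$ can then serve as $\hat\gamma$, and no density estimate is needed.

**Remark 3.** For studies of bounded size, any rate $\epsilon_n\to0$ satisfies (3). With a root-$n_0$ pilot, as in smooth parametric models, $n_0$ can be chosen to accommodate any $K=o(n)$. For finitely many types of estimators that are asymptotically linear in mean square, the size restrictions can always be met. Place studies with $N_m\le1/\epsilon_n$ in $\mathcal A$, the boundedly many with $N_m>n/2$ in study 0, and the rest in $\mathcal L$.

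### 2.3 Efficiency and the Limit on Study Size

A possibly randomized estimator $\bar\theta$ is *regular* at $P$ if $\sqrt n\{\bar\theta-\theta(P_{1/\sqrt n})\}$ has the same limit law under $P_{1/\sqrt n}$ for every path $P_t$ through $P$.

The next result uses Condition 3 of Appendix A.1. It says that study 0 and the reports in $\mathcal L$ contain no information beyond their normal approximations. It is vacuous when all studies belong to $\mathcal A$.

**Theorem 2.** *Suppose that Assumptions 1–2 and Condition 3 hold and that $K=o(n)$. The limit law of every regular estimator is the convolution of $N(0,B)$ with a probability law. An estimator $\bar\theta$ is regular with limit $N(0,B)$ if and only if*
$$\sqrt n(\bar\theta-\theta_0)=\Psi_n(a)+o_P(1).\tag{4}$$

We call such an estimator *efficient* at $P$. Under the hypotheses of both theorems, (2) is efficient.

Theorem 2 requires only $K=o(n)$, so one might expect that a better construction would make (3) unnecessary. The following model shows that this is not so.

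Fix $d\ge1$ and a noninteger $s>0$. In the model $\mathcal P_{s,d}$, an observation is $X=(Y,U,A)$. The outcome $Y\sim N(\theta,1)$ is independent of the covariates $(U,A)\in[0,1]^d\times\{-1,1\}$. The covariate density $\eta$ is unknown, and $\eta(\cdot,\pm1)$ are positive members of the Hölder space $C^s([0,1]^d)$.

**Theorem 3.** *In $\mathcal P_{s,d}$, let there be $M=\lfloor n/k_n\rfloor$ external studies, all in $\mathcal A$ and all of size $k_n=o(n)$. The following are equivalent.*

*(i) For every choice of protocols, some estimator is efficient at every $P\in\mathcal P_{s,d}$ at which Assumption 2 holds.*

*(ii) $k_n=o(n^{2s/(2s+d)})$.*

*Under (ii), the estimator (2) has the property in (i).*

When (ii) fails, each estimator fails to be efficient at some fixed distribution, so the obstruction does not arise from a demand for uniformity. The protocol in the proof multiplies the study's mean outcome by a hidden random sign. Knowledge of $\eta$ allows this sign to be partly recovered from the report, but $\eta$ cannot be estimated well enough to recover it equally well.

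## 3. Examples

### 3.1 Parametric model

Let $X\sim N(\nu,\theta)$ with both parameters unknown. Suppose that $M$ studies have common size $k\ge2$, with $Mk/n\to\rho\in(0,\infty)$. Here $\phi(x)=(x-\nu)^2-\theta$.

First let each study report its maximum likelihood estimate of $\theta$. The fixed-study update is the weighted mean $(n\tilde\theta+k\sum_mT_m)/(n+Mk)$, whose bias is
$$-\frac{(M+1)\theta}{n+Mk}.$$
This is negligible at the root-$n$ scale exactly when $M=o(\sqrt n)$. For fixed $k$ the update is inconsistent, as in Neyman and Scott (1948).

For fixed $k$, placing the studies in $\mathcal A$ gives $D_m\phi=kT_m-(k-1)\theta$, while $D_m$ annihilates the score for $\nu$. Hence
$$B=\frac{2\theta^2}{1+\rho(1-1/k)}.$$
This exceeds the value $2\theta^2/(1+\rho)$ given by the fixed-study formula.

Now let each study report only its sample mean. The fixed-study formula predicts no gain for $\theta$. However, $D_m\phi=k(T_m-\nu)^2-\theta$, which is uncorrelated with $T_m$, and so
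$$B=\frac{2\theta^2}{1+\rho/k}<2\theta^2.$$
The spread of the reported means is informative about $\theta$. The estimator (2) attains the bound in both cases.

### 3.2 Survival regression models

Suppose that the internal study fits a proportional hazards model to right-censored data. Appendix B verifies the conditions on the internal model when its nuisance functions have any fixed positive Hölder smoothness.

A study in $\mathcal A$ may then report a whole Kaplan–Meier curve, a reduced Cox fit with or without its baseline hazard, or only whether a log-rank test was significant. A failure of the external fit to converge is one more possible value of $T_m$. Zang et al. (2023) left open the use of infinite-dimensional summaries and external nuisance parameters. Theorems 1 and 2 cover both for studies from the internal population that satisfy (3).

## 4. Discussion

We have shown that a noniterative update can extract all the first-order information in many small studies, whatever they report. The admissible study size is governed by the rate at which the internal distribution can be estimated, and Theorem 3 shows that this dependence is unavoidable.

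Several limitations remain. Only study 0 may come from a different population, the other protocols must be reproducible, and their total sample size is $O(n)$. Computing the pilot conditional expectations may be expensive for complicated protocols, and we have not studied finite-sample performance. Finally, Theorem 3 concerns the worst protocol in one family of models. Particular protocols, such as the linear ones in $\mathcal L$, can be used at larger sizes.

## Appendix A

### A.1 Regularity Conditions and Stability of the Pilot

Let $\mathcal F$ be generated by the $n_0$ pilot observations and the report of study 0. All pilot estimates are $\mathcal F$-measurable. For $\hat h\in L_2^0(\hat P)$ and $h\in L_2^0(P)$, write $\hat h\to_Hh$ if
$$\|\hat h\sqrt{\hat p}-h\sqrt p\|_\mu=o_P(1).$$
Under this convergence, inner products under $\hat P$ converge to those under $P$.

*Condition 1.* $H=O_P(\epsilon_n)$, and $\hat V$ is positive definite and consistent. Also $\hat\phi\to_H\phi$, $\hat\chi\to_H\chi$, and $\hat\psi\to_H\psi$ for each of the finitely many functions $\psi$ in Assumption 1. The operator $\hat\Pi$ is an orthogonal projection in $L_2^0(\hat P)$, and $\hat h\to_Hh$ implies $\hat\Pi\hat h\to_H\Pi h$.

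*Condition 2.* If $\hat b$ is $\mathcal F$-measurable, $|\hat b|\le c_n$, and $\|\hat b-b\|=o_P(1)$ for some $b\in L_2^0(P)$, then
$$\sqrt n\,\Gamma_n(\hat b)=\mathbb G_n(b-\Pi b)+o_P(1).$$

*Condition 3.* $\max_{m\in\mathcal L}N_m=o(n)$, and for every score $h$,
$$n^{-1}\sum_{m\in\mathcal L}E\{E(S_mh\mid T_m)-D_mh\}^2\to0.$$
The local alternative $P_{1/\sqrt n}$ with score $h$ is accompanied by a law for the report of study 0 whose log likelihood ratio is $\delta^\top V^{-1}W_n-\delta^\top V^{-1}\delta/2+o_P(1)$, where $\delta=\langle\chi,h\rangle$.

None of these conditions involves the protocols in $\mathcal A$. The following lemma controls all such protocols at once.

Fix a protocol of size $k$ with report $T$. Let $p_k$ be the density of $(X_1,\dots,X_k,\omega)$, and let $|\cdot|_2$ denote $L_2$ norms with respect to the dominating measures. For $u\in L_2(\mu)$, put $u^\circ=u-\langle u,\sqrt p\rangle_\mu\sqrt p$ and
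$$\mathsf Su=k^{-1/2}\sum_{j=1}^k\sqrt p\otimes\cdots\otimes u^\circ\otimes\cdots\otimes\sqrt p,$$
with $u^\circ$ in position $j$. The summands are orthogonal, so $|\mathsf Su|_2=|u^\circ|_2$. Let $\mathsf E$ be the orthogonal projection onto the functions $g(T)\sqrt{p_k}$. For $m\in\mathcal A$, $k=N_m$ and $h\in L_2^0(P)$,
$$(D_mh)\sqrt{p_k}=\sqrt k\,\mathsf E\mathsf S(h\sqrt p),\qquad (S_m^*D_mh)\sqrt p=k\,\mathsf S^*\mathsf E\mathsf S(h\sqrt p).\tag{5}$$
Hats denote the same objects under $\hat P$. Put $H_k=|\sqrt{\hat p_k}-\sqrt{p_k}|_2$, so that $H_k\le\sqrt kH$.

**Lemma 1.** *For every protocol, the following hold.*

*(a) The operator norm of $\hat{\mathsf S}-\mathsf S$ is at most $2\sqrt kH$.*

*(b) If $|F|\le c$, then $|(\hat{\mathsf E}-\mathsf E)(F\sqrt{p_k})|_2\le c\{3H_k+(8H_k)^{1/2}\}$.*

*(c) For any $F\in L_2(p_k)$, $\hat F\in L_2(\hat p_k)$ and $c>0$,*
$$|([\hat F]_c-F)\sqrt{p_k}|_2\le|\hat F\sqrt{\hat p_k}-F\sqrt{p_k}|_2+2cH_k+|([F]_c-F)\sqrt{p_k}|_2 .$$

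*Proof.* (a) Let $|u|_2=1$ and $\alpha=1-H^2/2\in[0,1]$. Expanding the tensor products gives
$$\langle\mathsf Su,\hat{\mathsf S}u\rangle=\alpha^{k-1}\langle u^\circ,\hat u^\circ\rangle_\mu+(k-1)\alpha^{k-2}\langle u^\circ,\sqrt{\hat p}\rangle_\mu\langle\sqrt p,\hat u^\circ\rangle_\mu ,$$
where the second term is absent if $k=1$. The last two inner products are at most $H$ in absolute value, because $u^\circ\perp\sqrt p$ and $\hat u^\circ\perp\sqrt{\hat p}$. Also $|u^\circ-\hat u^\circ|_2\le2H$ and $1-\alpha^{k-1}\le(k-1)H^2/2$. Hence
$$|(\hat{\mathsf S}-\mathsf S)u|_2^2\le4H^2+3(k-1)H^2\le4kH^2.$$

(b) Put $g=E(F\mid T)$, $r=F-g$ and $w=E_{\hat P}(r\mid T)$, with versions bounded everywhere by $c$, $2c$ and $2c$. Then
$$(\hat{\mathsf E}-\mathsf E)(F\sqrt{p_k})=(\hat{\mathsf E}-I)\{g(\sqrt{p_k}-\sqrt{\hat p_k})\}+\hat{\mathsf E}\{r(\sqrt{p_k}-\sqrt{\hat p_k})\}+w\sqrt{\hat p_k}.$$
The first two terms have total norm at most $3cH_k$. Since $w$ is a function of $T$, we have $E_P(wr)=0$. Therefore
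$$E_{\hat P}w^2=E_{\hat P}(wr)-E_P(wr)\le4c^2\int|\hat p_k-p_k|\le8c^2H_k .$$

(c) The map $(x,c)\mapsto[x]_c$ is 1-Lipschitz in each argument, and $[F]_c\sqrt{p_k}=[F\sqrt{p_k}]_{c\sqrt{p_k}}$. Thus, pointwise,
$$\big|[\hat F]_c\sqrt{\hat p_k}-[F]_c\sqrt{p_k}\big|\le\big|\hat F\sqrt{\hat p_k}-F\sqrt{p_k}\big|+c\big|\sqrt{\hat p_k}-\sqrt{p_k}\big|.$$
Replacing $[\hat F]_c\sqrt{\hat p_k}$ by $[\hat F]_c\sqrt{p_k}$ costs a further $cH_k$ in norm. The triangle inequality completes the proof. ∎

We will repeatedly use the fact that, for fixed $h\in L_2^0(P)$,
$$\{(S_mh)^2/N_m\}\ \text{ and }\ \{(D_mh)^2/N_m\}\ \text{ are uniformly integrable over } m \text{ and } n.\tag{6}$$
For normalized i.i.d. sums, this follows from the central limit theorem and their constant second moment. Conditional Jensen's inequality extends it to $D_mh$ for $m\in\mathcal A$. For $m\in\mathcal L$, $D_mh$ is itself an i.i.d. sum of one of finitely many functions.

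**Lemma 2.** *Under the hypotheses of Theorem 1, $\hat a\to_Ha$ and $\|\hat b-Ja\|=o_P(1)$. Moreover, with $e_m=\hat g_m(T_m)-D_ma$,*
$$\delta_n^2:=\max_mN_m^{-1}\operatorname{Var}(e_m\mid\mathcal F)=o_P(1).$$

*Proof.* Let $\hat h\to_Hh\in\mathcal T$. By (3), $\sqrt KH=o_P(1)$. Split $N_m^{-1/2}S_mh$ into its value clipped at a fixed level $c$ and a remainder. Lemma 1(b) applies to the first part. By (6), the norm of the remainder tends to zero uniformly as $c\to\infty$. Together with Lemma 1(a), this gives
$$\max_{m\in\mathcal A}\big|\hat{\mathsf E}\hat{\mathsf S}(\hat h\sqrt{\hat p})-\mathsf E\mathsf S(h\sqrt p)\big|_2=o_P(1).\tag{7}$$
Apply Lemma 1(a) to the adjoints and use (5). We obtain
$$N_m^{-1}\big|(\hat S_m^*\hat D_m\hat h)\sqrt{\hat p}-(S_m^*D_mh)\sqrt p\big|_2=o_P(1)$$
uniformly over $\mathcal A$. The same holds over $\mathcal L$ by Condition 1, since there $N_m^{-1}S_m^*D_mh=\langle h,\psi_m\rangle^\top\Sigma_m^{-1}\psi_m$. Summing over $m$ and using Assumption 2 gives $\hat J_n\hat h\to_HJh$. Condition 1 also gives $\hat J_0\hat h\to_HJ_0h$.

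Let $\bar a=[a]_{c_n}-\hat P[a]_{c_n}$. Since $c_n\to\infty$ and $c_nH=o_P(1)$, we have $\bar a\to_Ha$. Write $\hat{\mathcal I}=I+\hat\Pi(\hat J_0+\hat J_n)\hat\Pi$. The preceding paragraph and Condition 1 give $\hat{\mathcal I}\bar a\to_H\mathcal Ia=\phi$. As $\hat{\mathcal I}\ge I$,
$$\|\hat a-\bar a\|_{L_2(\hat P)}\le\|\hat\phi-\hat{\mathcal I}\bar a\|_{L_2(\hat P)}=o_P(1).$$
Thus $\hat a\to_Ha$, and so $\hat J_n\hat a\to_HJa$. Lemma 1(c) with $k=1$ yields the claim about $\hat b$.

For $m\in\mathcal A$, apply Lemma 1(c) with $F=N_m^{-1/2}D_ma$, $\hat F=N_m^{-1/2}\hat D_m\hat a$ and $c=c_n$. Its three terms vanish uniformly, by (7), by $c_n\sqrt K\epsilon_n\to0$, and by (6), respectively.

For $m\in\mathcal L$, put $\lambda_m=\Sigma_m^{-1}\langle a,\psi_m\rangle$, and let $\hat\lambda_m$ be its pilot version. Then
$$e_m=N_m\hat\lambda_m^\top(T_m-N_m^{-1}S_m\psi_m)+(\hat\lambda_m-\lambda_m)^\top S_m\psi_m .$$
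Assumption 1 and $\max_m|\hat\lambda_m-\lambda_m|=o_P(1)$ finish the proof. ∎

### A.2 Proof of Theorem 1

Let $F$ be a function of the data of study $m$. Write $\mathsf U_mF$ for its average over $\omega$ and over all ordered $N_m$-tuples of distinct observations among the $n'$ remaining internal observations. This is a U-statistic whose symmetric kernel has variance at most $\operatorname{Var}F$.

In the decomposition of Hoeffding (1948), its linear term is $\mathbb P_n'S_m^*F$. Passing from the kernel to the U-statistic multiplies the variance of the component of order $j$ by $\binom{N_m}j/\binom{n'}j\le(N_m/n')^j$. Consequently,
$$\operatorname{Var}(\mathsf U_mF)\le\frac{N_m}{n'}\operatorname{Var}F,\qquad \operatorname{Var}(\mathsf U_mF-\mathbb P_n'S_m^*F)\le\Big(\frac{N_m}{n'}\Big)^2\operatorname{Var}F.\tag{8}$$

We work conditionally on $\mathcal F$. Given also the internal data, the reruns are independent, with means $\mathsf U_m(\hat g_m\circ t_m)$. Replacing the reruns by these means changes $\sqrt n\hat\theta$ by a term whose second moment given $\mathcal F$ is at most
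$$\frac1{nR}\sum_m\operatorname{Var}\{\hat g_m(T_m)\mid\mathcal F\}\le\frac{N(\|a\|+\delta_n)^2}{nR}=o_P(1).$$
Thus $\sqrt n$ times the third term of (2) equals
$$n^{-1/2}\sum_m(D_ma-\mathsf U_mD_ma)+n^{-1/2}\sum_m(e_m-\mathsf U_me_m)+o_P(1).\tag{9}$$

The variables $e_m$ and $\mathsf U_me_m$ have the same conditional mean, so we may center both. By independence of the external studies, $n^{-1/2}\sum_me_m$ then has conditional second moment at most $\delta_n^2N/n$. By (8) and Minkowski's inequality, $n^{-1/2}\sum_m\mathsf U_me_m$ has conditional $L_2$ norm at most $\delta_nN/\sqrt{nn'}$. Lemma 2 shows that the second sum in (9) is $o_P(1)$.

For $m\in\mathcal L$, the kernel $D_ma$ is additive, so $\mathsf U_mD_ma=\mathbb P_n'S_m^*D_ma$. For $m\in\mathcal A$, use the second bound in (8). It follows that
$$\Big\|n^{-1/2}\sum_m\mathsf U_mD_ma-\sqrt n\,\mathbb P_n'J_na\Big\|_{L_2}\le\frac N{n'}\sqrt{\frac Kn}\,\|a\|\to0,$$
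where $K=o(n)$ follows from (3). Further, $\sqrt n\,\mathbb P_n'J_na=\mathbb G_nJa+o_P(1)$, because $J_na\to Ja$ and $n_0=o(n)$.

Lemma 2 gives $\hat\gamma\to\gamma=V^{-1}\langle\chi,a\rangle$, and $\gamma^\top\chi=J_0a$. Combining these facts with (1) and Condition 2,
$$\sqrt n(\hat\theta-\theta_0)=\mathbb G_n(\phi-J_0a-\Pi Ja)+\gamma^\top W_n+n^{-1/2}\sum_mD_ma+o_P(1).$$
Since $\phi-J_0a-\Pi Ja=a$, the right side is $\Psi_n(a)+o_P(1)$.

For $h\in\mathcal T$, the three terms of $\Psi_n(h)$ are independent. The last is a sum of independent variables, one for each study in $\mathcal A$ and one for each subject of a study in $\mathcal L$. By (6) and $K=o(n)$, these satisfy Lindeberg's condition. Hence
$$\Psi_n(h)\xrightarrow{d}N(0,\langle h,\mathcal Ih\rangle).\tag{10}$$
Taking $h=a$ gives the limit $N(0,B)$. Consistency of $\hat P(\hat\phi\hat a)$ follows from Lemma 2. Finally, $\mathcal I\ge I$ and the spectral theorem give
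$$\|\phi\|^2-B=\langle\phi,(I-\mathcal I^{-1})\phi\rangle\ge\frac{\langle\phi,(J_0+J)\phi\rangle}{\|\mathcal I\|}.\qquad∎$$

### A.3 Proof of Theorem 2

Fix a path with score $h$, and put $h_n=[h]_{n^{1/4}}-P[h]_{n^{1/4}}$. The density $p(1+h_n/\sqrt n)$ is at Hellinger distance $o(n^{-1/2})$ from that of $P_{1/\sqrt n}$. The two resulting laws of all $n+N$ subjects therefore differ by $o(1)$ in total variation, and we may work with the former.

The likelihood ratio of $T_m$ is
$$1+y_m=E\Big\{\prod_j\big(1+h_n(X_{mj})/\sqrt n\big)\,\Big|\,T_m\Big\}.$$
The terms of order two and higher in the product have total second moment
$$(1+\|h_n\|^2/n)^{N_m}-1-N_m\|h_n\|^2/n=O(N_m^2/n^2).$$
Since $h_n\to h$ and $\max_mN_m=o(n)$, Condition 3 gives $y_m=n^{-1/2}D_mh+r_m$, where the $r_m$ are independent and centered and $\sum_mEr_m^2\to0$.

By (6), the $y_m$ satisfy Lindeberg's condition. Therefore $\max_m|y_m|\to0$ and $\sum_my_m^2\to\langle h,Jh\rangle$ in probability. Expand $\log(1+y_m)$, and add the contributions of the internal data and study 0. The log likelihood ratio of all observed data is
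$$\Psi_n(h)-\tfrac12\langle h,\mathcal Ih\rangle+o_P(1).\tag{11}$$
The proof of (10) did not use the pilot, so (10) holds here as well.

The rest is the classical convolution argument (Bickel et al., 1993). Let $\bar\theta$ be regular. Along a subsequence, $(\sqrt n(\bar\theta-\theta_0),\Psi_n(h))$ converges in law to some $(\Xi,\Psi)$. Regularity, (11) and Le Cam's third lemma give, for real $u$ and $t$,
$$E\exp\{iu\Xi+t\Psi-t^2\langle h,\mathcal Ih\rangle/2\}=e^{iut\langle\phi,h\rangle}Ee^{iu\Xi}.$$
Both sides are entire in $t$. Taking $t=iv$ yields
$$Ee^{iu\Xi+iv\Psi}=\exp\{-v^2\langle h,\mathcal Ih\rangle/2-uv\langle\phi,h\rangle\}\,Ee^{iu\Xi}.$$
In particular, the joint limit does not depend on the subsequence.

Scores are dense in $\mathcal T$, and (10) applies to $\Psi_n(h-a)$. The identity therefore extends to $h=a$. For this choice it becomes
$$Ee^{iu(\Xi-\Psi)+iv\Psi}=e^{-v^2B/2}\cdot e^{u^2B/2}Ee^{iu\Xi}.$$
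Thus $\Xi-\Psi$ is independent of $\Psi\sim N(0,B)$. If $\Xi\sim N(0,B)$, then $\Xi=\Psi$ almost surely, which is (4).

Conversely, suppose that (4) holds. The limiting covariance of $\Psi_n(a)$ and $\Psi_n(h)$ is $\langle a,\mathcal Ih\rangle=\langle\phi,h\rangle$. Le Cam's third lemma then shows that $\bar\theta$ is regular with limit $N(0,B)$. ∎

### A.4 Proof of Theorem 3

Suppose that (ii) holds. Then $q_n=k_n^{(2s+d)/(2s)}=o(n)$. Take $n_0=\lceil(nq_n)^{1/2}\rceil=o(n)$. Appendix B verifies Conditions 1–2 with $\epsilon_n=n_0^{-s/(2s+d)}$, and
$$k_n\epsilon_n^2=(q_n/n_0)^{2s/(2s+d)}\to0.$$
Theorems 1 and 2 give (i).

Now suppose that (ii) fails. Choose a subsequence $n_\ell$ along which $k_{n_\ell}\ge c\,n_\ell^{2s/(2s+d)}$ for some $c>0$. Thin it so that $\sum_\ell k_{n_\ell}^{-1/2}\le1/2$ and the integers $j_\ell=\lfloor(2s)^{-1}\log_2k_{n_\ell}\rfloor$ increase strictly. Below, $C$ denotes constants that do not depend on $\ell$.

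*Step 1: the distributions.* There is a compactly supported $C^{\lceil s\rceil}$ function $\psi$ with integral zero such that the functions $2^{j/2}\psi(2^jx-l)$, $j,l\in\mathbb Z$, are orthonormal (Daubechies, 1988). After an integer translation, its support lies in $[0,2^q]$ for some integer $q$. Put
$$w(u)=\prod_{i=1}^d\frac{\psi(2^qu_i)}{\|\psi\|_\infty},\qquad v=\int w^2\in(0,1].$$
For a dyadic cube $Q=2^{-j}(l+[0,1)^d)$, let $w_Q(u)=w(2^ju-l)$. These functions are mutually orthogonal and bounded by one. Each vanishes outside its cube, integrates to zero, and satisfies $\int w_Q^2=v|Q|$.

Let $\mathcal D_\ell$ be the dyadic partition of the unit cube with side $2^{-j_\ell}$. For an array of signs $\tau=(\tau_Q)$, define
$$f_\tau=\sum_\ell k_{n_\ell}^{-1/2}\sum_{Q\in\mathcal D_\ell}\tau_Qw_Q .$$
Then $|f_\tau|\le1/2$. For $i\le\lceil s\rceil$, the derivatives of order $i$ of the $\ell$th term are $O(2^{j_\ell(i-s)})$. The increment between $u$ and $u'$ of a derivative of $f_\tau$ of order $\lfloor s\rfloor$ is therefore at most
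$$C\sum_{j\ge0}2^{j(\lfloor s\rfloor-s)}\min(1,2^j|u-u'|)\le C|u-u'|^{s-\lfloor s\rfloor}.$$
So $f_\tau\in C^s$. Let $P_\tau\in\mathcal P_{s,d}$ have $\theta=0$ and $\eta(u,\pm1)=\{1\pm f_\tau(u)\}/2$. Under $P_\tau$, $U$ is uniform and $E(A\mid U)=f_\tau(U)$.

*Step 2: the protocol.* Let $n=n_\ell$ and $k=k_n$. For subject $i$ of a study, let $Q_i\in\mathcal D_\ell$ be the cube containing $U_i$. Draw conditionally independent signs $\zeta_i$ with means $A_iw_{Q_i}(U_i)$, and one independent fair sign $\xi$. The study reports
$$T=\Big(\xi\sum_{i=1}^kY_i,\ (Q_i,\xi\zeta_i)_{i\le k}\Big).$$
This protocol does not depend on $\tau$.

By orthogonality, $E(\zeta_i\mid Q_i)=\delta\tau_{Q_i}$, where $\delta=v/\sqrt k\le1/2$. Put
$$\lambda=\operatorname{artanh}\delta,\qquad L(\tau)=\lambda\sum_{i=1}^k\tau_{Q_i}\zeta_i .$$
The variables $\tau_{Q_i}\zeta_i$ are i.i.d. signs with mean $\delta$. Hence the law of $L(\tau)$ under $P_\tau$ does not depend on $\tau$, has bounded fourth moment, and converges to $N(v^2,v^2)$. Let $\kappa=\lim E\tanh L(\tau)\in(0,1)$.

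*Step 3: the information.* We drop the study index. Since $\theta=0$, the first component of $T$ is independent of $(\xi,(Q_i,\zeta_i)_{i\le k})$. Bayes' formula gives $E(\xi\mid T)=\xi\tanh L(\tau)$. For the score $h=Y$, therefore,
$$DY=\Big(\sum_{i=1}^kY_i\Big)\tanh L(\tau).\tag{12}$$
It follows that $(J_nY)(x)=(Mk/n)\,y\,E\{\tanh L(\tau)\mid X_1=x\}$. The conditional expectation differs from $E\tanh L(\tau)$ by at most $2\lambda$, and $Mk/n\to1$. So $J_nY\to\kappa Y$.

The rest of $\mathcal T$ is the closed span of the functions $g(U)$ with mean zero and the functions $g(U)\{A-f_\tau(U)\}$, with $g$ continuous in both cases.

For $h$ of the first type, $Sh$ is within $o(\sqrt k)$ in $L_2$ of $\sum_iE\{h(U_i)\mid Q_i\}$, which is a function of $T$. Thus $\|Dh-Sh\|_{L_2}=o(\sqrt k)$. Since $S^*S=kI$ and $S^*$ has norm $\sqrt k$, we get $J_nh\to h$.

For $h$ of the second type,
$$E\{h(X_i)\mid Q_i=Q,\ \zeta_i=\pm1\}=\pm\frac{|Q|^{-1}\int g(1-f_\tau^2)w_Q}{1\pm\delta\tau_Q}.$$
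This tends to zero uniformly in $Q$, by uniform continuity and $\int w_Q=0$. The report is a function of $\xi$, the $Y_i$ and the pairs $(Q_i,\zeta_i)$. Conditioning on these variables first gives $\|Dh\|_{L_2}=o(\sqrt k)$, so $J_nh\to0$.

The operators $J_n$ are uniformly bounded, so they converge on all of $\mathcal T$ along the subsequence. For other $n$, let each study report its $U_i$ and $\sqrt{\kappa/k}\sum_iY_i+\sqrt{1-\kappa}\,\varepsilon$, with $\varepsilon$ an independent standard normal variable. This gives the same three limits. Assumption 2 thus holds at every $P_\tau$, with $a=Y/(1+\kappa)$.

*Step 4: a consequence of efficiency.* Suppose that $\bar\theta$ is efficient at every $P_\tau$. By Theorem 2 and (12), along the subsequence,
$$(1+\kappa)\sqrt n\,\bar\theta=\mathbb G_nY+n^{-1/2}\sum_m(S_mY)\tanh L_m(\tau)+o_{P_\tau}(1).\tag{13}$$
Let the $\tau_Q$ be independent fair signs. By dominated convergence, (13) also holds under the joint law of $\tau$ and the data.

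Fix $n=n_\ell$. Let $\mathcal G$ be generated by the signs $\tau_Q$ at all levels other than $\ell$ and by all variables $U,A,\zeta,\xi$, internal and external. Draw $\tau'$ from the conditional law of $\tau$ given $\mathcal G$, conditionally independently of $\tau$. The outcomes $Y$, and any randomization used by $\bar\theta$, are independent of $(\tau,\tau',\mathcal G)$.

Replacing $\tau$ by $\tau'$ preserves the joint law with the data, a fact often called the Nishimori identity. So (13) holds with $\tau'$ too, and subtraction gives
$$n^{-1/2}\sum_m(S_mY)\{\tanh L_m(\tau)-\tanh L_m(\tau')\}=o_P(1).$$
Given $(\tau,\tau',\mathcal G)$, the left side is centered normal with variance
$$\frac kn\sum_m\{\tanh L_m(\tau)-\tanh L_m(\tau')\}^2\le4 .$$
This variance must tend to zero in probability, and hence in mean. By symmetry among the studies, $\tanh L_1(\tau)-\tanh L_1(\tau')\to0$ in probability. The variables $L_1(\tau)$ and $L_1(\tau')$ have the same law, with bounded fourth moment. Tightness and uniform integrability now give
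$$E\{L_1(\tau)-L_1(\tau')\}^2\to0.\tag{14}$$

*Step 5: contradiction.* The likelihood of the signs at level $\ell$ factorizes over $Q\in\mathcal D_\ell$. These signs are therefore independent given $\mathcal G$, with log odds
$$O_Q=\sum_{i:\,U_i\in Q}\log\frac{1+A_if_+(U_i)}{1+A_if_-(U_i)} .$$
The sum runs over internal and external subjects, and $f_\pm$ is $f_\tau$ with $\tau_Q=\pm1$. In particular,
$$\operatorname{Var}(\tau_Q\mid\mathcal G)=\cosh^{-2}(O_Q/2)\ge e^{-|O_Q|}.$$
Let $W_Q$ be the sum of the $\zeta_i$ over the subjects of study 1 in $Q$. Then
$$E\{L_1(\tau)-L_1(\tau')\}^2=2\lambda^2\sum_QE\{W_Q^2\operatorname{Var}(\tau_Q\mid\mathcal G)\}\ge2\lambda^2\sum_QE\big(W_Q^2e^{-|O_Q|}\big).\tag{15}$$

Let $k_Q$ count the subjects of study 1 in $Q$, and let $n_Q$ count all subjects in $Q$. Write $E'$ for expectation given $\tau$ and the cubes of all subjects. Under $E'$, the terms of $O_Q$ are independent and bounded by $4/\sqrt k$. Their means are $O(1/k)$, since up to sign they are averages of Kullback–Leibler divergences between Bernoulli laws whose parameters lie in $[1/4,3/4]$ and differ by at most $k^{-1/2}$. Using also $k_Q\delta^2\le1$, we obtain
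$$E'O_Q^2\le C(1+n_Q/k)^2,\qquad E'W_Q^2\ge k_Q,\qquad E'W_Q^4\le Ck_Q^2 .$$
Now $Ek_Q=k|Q|$ and $E(k_Qn_Q)\le k|Q|(1+2n|Q|)$. By the choice of subsequence,
$$\frac{n|Q|}k\le2^d\,n\,k^{-(2s+d)/(2s)}\le C.$$
The Cauchy–Schwarz inequality under $E'$ therefore gives
$$E(W_Q^2|O_Q|)\le C\,E\{k_Q(1+n_Q/k)\}\le Ck|Q|\le C\,EW_Q^2 .$$
Jensen's inequality, under the probability measure with density $W_Q^2/EW_Q^2$, yields
$$E\big(W_Q^2e^{-|O_Q|}\big)\ge e^{-C}EW_Q^2\ge e^{-C}k|Q|.$$
So (15) is at least $2e^{-C}\lambda^2k\ge2e^{-C}v^2$. This contradicts (14), and (i) fails. ∎

## Appendix B

We verify the parts of Conditions 1–2 that concern the internal model. The remaining parts ask for consistent $\hat\chi$, $\hat V$ and $\hat\psi$, and arise only when study 0 or $\mathcal L$ is present. Because projections are contractions, the requirement on $\hat\Pi$ need only be checked for $\hat h=h-\hat Ph$ with $h$ bounded.

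Below, $\theta$ is a coordinate of the Euclidean parameter $\vartheta$, whose information matrix is nonsingular. The estimator $\tilde\vartheta$ maximizes the likelihood or the partial likelihood.

*Regression models.* Let $X=(Y,Z)$ follow a logistic or normal linear model $f_\vartheta(y\mid z)$, with score $\dot\ell$ and information $I_\vartheta$. Let $Z$ have an unknown positive $C^s$ density on the product of a $d$-dimensional cube and a finite set. This includes $\mathcal P_{s,d}$, as a normal model with only an intercept and known variance. For $b\in L_2^0(P)$,
$$\Pi b=E(b\mid Z)+\langle b,\dot\ell\rangle^\top I_\vartheta^{-1}\dot\ell .$$

For the pilot, combine the maximum likelihood estimator with a piecewise polynomial projection estimator of the covariate density, of degree $\lfloor s\rfloor$ on cells of side $\varrho\asymp n_0^{-1/(2s+d)}$. Its integrated squared bias is $O(\varrho^{2s})$ and its integrated variance is $O(1/(n_0\varrho^d))$. Take its positive part and normalize. Since the true density is bounded below, this gives $\epsilon_n=n_0^{-s/(2s+d)}$. Without continuous covariates, as in Section 3.1, $\epsilon_n=n_0^{-1/2}$.

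Define $\hat\phi$ and $\hat\Pi$ by substitution. Both $\sqrt{f_\vartheta}$ and $\dot\ell_\vartheta\sqrt{f_\vartheta}$ are continuous in $\vartheta$ as elements of $L_2(dy)$, uniformly in $z$. This gives Condition 1.

For Condition 2, take $\Gamma_n(b)=\mathbb P_n'\{b-E_{\tilde\vartheta}(b\mid Z)\}$. In conditional $L_2$ norm, uniformly in $z$,
$$f_\vartheta/f_{\vartheta_0}=1+(\vartheta-\vartheta_0)^\top\dot\ell+O(|\vartheta-\vartheta_0|^2).$$
Hence, by the Cauchy–Schwarz inequality,
$$\Gamma_n(\hat b)=\mathbb P_n'\{\hat b-E(\hat b\mid Z)\}-(\tilde\vartheta-\vartheta_0)^\top\mathbb P_n'E(\hat b\dot\ell\mid Z)+O_P(n^{-1}).$$
Conditionally on $\mathcal F$, Chebyshev's and Markov's inequalities allow $\hat b$ to be replaced by $b$ with error $o_P(n^{-1/2})$. The expansion $\sqrt n(\tilde\vartheta-\vartheta_0)=\mathbb G_nI_\vartheta^{-1}\dot\ell+o_P(1)$ gives Condition 2.

*Proportional hazards model.* Let $X=(Y,\Delta,Z)$, with conditional hazard $\lambda(t)e^{\vartheta^\top z}$, conditionally independent censoring, and follow-up ending at $t_0$. Let $Z$ range over a set as above, and let $\vartheta$ range over a compact set. Suppose that $\lambda$, the conditional censoring hazard before $t_0$, and the covariate density lie in fixed Hölder balls and are bounded below by a fixed positive constant. Suppose also that the true values are interior to these constraints.

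If the logarithm of the $L_1$ covering number of a model at radius $e$ is at most $n_0e^2$, a minimum distance estimator in the model has $L_1$ error $O_P(e)$ (Yatracos, 1985). Here that logarithm is bounded by a power of $1/e$. We therefore obtain $\hat P$ in the model with $\epsilon_n=n_0^{-c}$ for some $c>0$. By compactness and identifiability, its components converge uniformly in probability. In particular, $\hat p/p\to1$ uniformly.

Let $\mathsf N$ be the event counting process and $\mathsf M$ its martingale. Put
$$g_b(t,z)=b(t,1,z)-E(b\mid Y>t,Z=z),$$
$$d\nu=P(Y\ge t\mid z)\,e^{\vartheta_0^\top z}\lambda(t)\,dt\,dP_Z(z).$$
The standard description of the tangent space (Bickel et al., 1993) gives
$$b-\Pi b=\int_0^{t_0}g_b^\perp\,d\mathsf M,$$
where $g^\perp$ is the residual of $g$ after projection in $L_2(\nu)$ onto the functions $u(t)+c^\top z$. For bounded $b$, the pilot version of this formula converges uniformly, as does the pilot version of $\phi$. Thus Condition 1 holds.

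Since $P(Y>t\mid Z)$ is bounded below for $t<t_0$, the map $b\mapsto g_b$ is bounded from $L_2(P)$ to $L_2(\nu)$. Its pilot version converges to it in operator norm, because $\hat p/p\to1$ uniformly. Hence $\|\hat g_{\hat b}-g_b\|_\nu=o_P(1)$ for $\hat b$ as in Condition 2.

Let $\bar g(t;\vartheta)$ be the average of $g(t,Z_i)$ over the risk set among the $n'$ remaining observations, with weights $e^{\vartheta^\top Z_i}$. Define
$$\mathsf V_n(g,\vartheta)=\mathbb P_n'\int\{g(t,Z)-\bar g(t;\vartheta)\}\,d\mathsf N(t),\qquad\Gamma_n(b)=\mathsf V_n(\hat g_b,\tilde\vartheta).$$
For fixed bounded continuous $g$, the partial likelihood expansion of Andersen and Gill (1982) is
$$\sqrt n\,\mathsf V_n(g,\tilde\vartheta)=\mathbb G_n\int g^\perp d\mathsf M+o_P(1).$$

For any $g\in L_2(\nu)$, the martingale $\sqrt{n'}\,\mathsf V_n(g,\vartheta_0)$ has variance at most $\|g\|_\nu^2$. The derivative of $\mathsf V_n$ in $\vartheta$ is bounded, uniformly in $\vartheta$, by a constant times the integral of the unweighted risk-set average of $|g|$ against $\mathbb P_n'\,d\mathsf N$. This integral has expectation at most $C\|g\|_\nu$. Therefore $\sqrt n\,\mathsf V_n(g,\tilde\vartheta)=O_P(\|g\|_\nu)$, with constants that do not depend on $g$, and the same holds for $\mathcal F$-measurable $g$ by conditioning.

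Since $\mathsf V_n$ is linear in $g$, approximating $g_b$ by bounded continuous functions proves Condition 2.
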